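\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\vc}{vc}

\title{The Storage Capacity of the Parity Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A \emph{parity machine} with $K$ hidden units labels a pattern with the product of the signs computed by $K$ perceptrons. A counting argument bounds its storage capacity, in patterns per weight, by an explicit number $\alpha_K=\log_2K+\log_2\log_2K+\log_2e+o(1)$. In 1990 Barkai, Hansel and Kanter predicted by the replica method that the tree parity machine attains the leading term. We prove this, and show more precisely that both the capacity and the VC-dimension per weight are $\alpha_K-\Theta(1/\log K)$. We also show that the fully connected parity machine has capacity $\log_2K+O(\log\log K)$.
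\end{abstract}

\section{Introduction}
Suppose that a network is shown random patterns with random labels and is asked to memorise them. The number of patterns per weight that it can fit is its \emph{storage capacity}. A single perceptron has capacity $2$~\cite{Cov65}. In this note we ask how much is gained by multiplying the outputs of $K$ perceptrons. For $K=2$ the product records whether two perceptrons agree, so it is a similarity label. For general $K$ the network is called a parity machine.

The output of a network is determined by the signs of its hidden units. It can therefore produce no more labellings than the hidden layer has sign configurations. This gives an upper bound $\alpha_K$ on the capacity, whichever fixed function combines the units. The bound is accurate only if different configurations seldom give the same labelling. In Theorem~\ref{thm:main} we show that this is so for parity, and we find the order of the error: the capacity falls short of $\alpha_K$ by $\Theta(1/\log K)$. In particular, no other way of combining the units improves on parity by more than $O(1/\log K)$ patterns per weight.

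\subsection*{Related work}
Our starting point is the note of Herbster, Rubenstein and Townsend~\cite{HRT15}. They bound the number of similarity labellings of a set of pairs by the number of labellings of the underlying points, and apply Sauer's lemma with an entropy estimate. This shows that passing to similarity labels multiplies the VC-dimension by at most $4.55$. Their constant is $\alpha_2=4.544\ldots$, rounded up. We use the same map from labellings of points to their products, and determine how far it is from being injective.

For networks the counting bound is due to Mitchison and Durbin~\cite{MD89}. Barkai, Hansel and Kanter~\cite{BHK90} obtained a capacity asymptotic to $\log_2K$ for the tree parity machine from one step of replica symmetry breaking, and suggested that this is exact. Monasson and Zecchina~\cite{MZ95} reached the same value by counting internal representations, as did Xiong, Kwon and Oh~\cite{XKO98} for the fully connected machine. These three derivations are not rigorous. We know of no earlier proof of a lower bound on the capacity of the parity machine that grows with $K$. The rigorous results of Stojnic~\cite{Sto23} are upper bounds, and concern majority in place of parity. For unions of $K$ concepts, VC-dimension lower bounds of order $K\log K$ are known~\cite{EA07,CMK19}. They use specially constructed points and match the counting bound up to a constant factor.

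Several ingredients of our proofs are borrowed. The second moment method is a standard tool for symmetric storage problems~\cite{APZ19}, and counting cells instead of measuring their volume is the viewpoint of~\cite{MZ95}. Counting the cells that meet a random subspace goes back to Cover and Efron~\cite{CE67}. Lemma~\ref{lem:cut} rests on Gordon's proof of Dvoretzky's theorem~\cite{Gor85}. Our upper bound adapts the classical device of counting cells by their lowest vertices~\cite[Section~6.1]{Mat02}, and Theorem~\ref{thm:full} uses Baum's thin slabs~\cite{Bau88}.

\section{The storage capacity of the parity machine}
A \emph{pattern} is a $K$-tuple of vectors in $\R^n$. Given patterns $(x_{1\mu},\dots,x_{K\mu})$ for $\mu\in[P]:=\{1,\dots,P\}$, the \emph{tree parity machine} \emph{realises} a labelling $y\in\{\pm1\}^P$ if there are $w_1,\dots,w_K\in\R^n$ with
\[
y_\mu\prod_{j=1}^K\ip{w_j}{x_{j\mu}}>0\qquad\text{for all }\mu\in[P].
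\]
The patterns are \emph{shattered} if every labelling is realised, and the VC-dimension is the size of the largest shattered set.\footnote{Adopting the convention $\sign0=1$, or allowing thresholds, costs at most one extra coordinate per unit and affects none of the limits below.} The machine has $Kn$ weights. Let $P=\lfloor\alpha Kn\rfloor$, let the $x_{j\mu}$ be independent standard Gaussian vectors, and let $y$ be uniform and independent of them. The \emph{storage capacity} $\alpha_c(K)$ is the supremum of those $\alpha$ for which $y$ is realised with probability tending to $1$ as $n\to\infty$.

Any $m$ hyperplanes through the origin of $\R^n$ in general position cut it into
\[
\Gamma(m,n):=2\sum_{i=0}^{n-1}\binom{m-1}{i}
\]
open \emph{cells}~\cite{Cov65}, which we identify with their sign vectors. So the machine realises at most $\Gamma(P,n)^K$ labellings. Write $H(\epsilon):=-\epsilon\ln\epsilon-(1-\epsilon)\ln(1-\epsilon)$. For $K\alpha>2$, Stirling's formula gives
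\[
\lim_{n\to\infty}\frac1{Kn}\ln\frac{\Gamma(P,n)^K}{2^P}=F(\alpha):=K\alpha\,H\Big(\frac1{K\alpha}\Big)-\alpha\ln2 .
\]
For $K\ge2$ the \emph{counting bound} $\alpha_K$ is the unique root of $F$ with $K\alpha>2$. For $\alpha\ge1$ we have $F(\alpha)=\ln(eK\alpha)-\alpha\ln2+O(1/K)$. It follows that, as $K\to\infty$,
\[
\alpha_K=\log_2K+\log_2\log_2K+\log_2e+o(1),
\]
and that for each fixed $\gamma>0$,
\begin{equation}\label{eq:slack}
F\Big(\alpha_K-\frac{\gamma}{\ln K}\Big)=\frac{\gamma+o(1)}{\alpha_K}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $\gamma$ and $K_0$ such that for every $K\ge K_0$,
\[
\alpha_K-\frac{\gamma}{\ln K}\;\le\;\alpha_c(K)\;\le\;\alpha_K-\frac{1}{3\ln K}.
\]
More precisely, let $P=\lfloor\alpha Kn\rfloor$ and $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha\le\alpha_K-\gamma/\ln K$, then $P$ Gaussian patterns are shattered with probability tending to $1$.
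\item[(b)] If $\alpha\ge\alpha_K-1/(3\ln K)$, then on any $P$ patterns the fraction of labellings realised is exponentially small in $n$.
\end{enumerate}
Hence every limit point of the VC-dimension divided by $Kn$ obeys the same two bounds.
\end{theorem}

For the lower bound we need to know how many cells lie at each Hamming distance from a typical cell. This is Lemma~\ref{lem:pairs}, and the next two lemmas prepare for it. The letters $c$ and $C$ denote positive absolute constants which may change from line to line, and $n\ge2$ throughout.

A \emph{Gaussian hyperplane} is the orthogonal complement of a standard Gaussian vector. In an arrangement of $m\ge n$ hyperplanes in general position, a \emph{vertex} is a unit vector lying on $n-1$ of them. The closure of each cell is the cone generated by its vertices, and each vertex belongs to the closures of $2^{n-1}$ cells. Let $\theta(v,v')$ be the angle between vertices $v$ and $v'$, and let $\sep(v,v')$ be the number of hyperplanes strictly separating them. Let $\Delta(Q)$ be the largest angle between two vertices of a cell $Q$.

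\begin{lemma}\label{lem:vertex}
For $m\ge4n$ independent Gaussian hyperplanes in $\R^n$ and $0<t\le1$,
\[
\E\sum_{v,v'}\exp\Big(\frac{tm\,\theta(v,v')}{8\pi}-t\sep(v,v')\Big)\le\Big(\frac{27}{t}\Big)^n\,\Gamma(m,n),
\]
where the sum is over ordered pairs of vertices.
\end{lemma}

\begin{proof}
Fix sets $S,S'$ of $n-1$ hyperplanes with $|S\setminus S'|=i$. Let $v,v'$ be vertices on them, with independent uniform signs, and let $\theta=\theta(v,v')$. At least $m/2$ hyperplanes lie outside $S\cup S'$. Given $v$ and $v'$, each of these separates them independently with probability $\theta/\pi$. Since $1-e^{-t}\ge t/2$, the conditional expectation of the summand is at most $e^{-tm\theta/(8\pi)}$.

Suppose that $i\ge1$, and condition on the hyperplanes in $S\cap S'$. They meet in a subspace of dimension $i+1$, in which $v$ and $v'$ are independent uniform unit vectors. The density of $\theta$ is proportional to $\sin^{i-1}\theta$. As $\int_0^\pi\sin^{i-1}\theta\,d\theta\ge2/i$, this density is at most $i\theta^{i-1}$. So the summand has expectation at most $i!\,(8\pi/(tm))^i$, and this also holds for $i=0$.

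For each $S$ there are at most $\binom{n-1}{i}m^i/i!$ choices of $S'$. The expected sum is therefore at most $4\binom{m}{n-1}(1+8\pi/t)^{n-1}$. The lemma follows because $2\binom m{n-1}\le\Gamma(m,n)$ and $1+8\pi<27$.
\end{proof}

\begin{lemma}\label{lem:cut}
Fix a cell $Q$, and draw $d\ge1$ independent Gaussian hyperplanes. Let $q(Q)$ be the probability that some two points of $Q$ are separated by all $d$ of them. Let $p(Q)$ be the probability that the intersection of the $d$ hyperplanes meets $Q$. Then
\[
q(Q)\le C^d\big(\Delta(Q)^d+p(Q)\big).
\]
\end{lemma}

\begin{proof}
We may assume that $\Delta:=\Delta(Q)<1$. Pick a unit vector $w\in Q$. Spherical caps of radius $\Delta$ are convex, so $w$ is within angle $\Delta$ of every vertex of $Q$, and hence of every point of $Q$. Thus $Q$ is the cone over $w+T$, where $T\subseteq w^\perp$ is convex, contains $0$, and lies in the ball of radius $r:=\tan\Delta\le2\Delta$ about $0$. The $d$ Gaussian linear forms take the values $b+Gz$ at $w+z$, where the vector $b\in\R^d$ and the matrix $G$ are independent and standard Gaussian. We use the elementary estimate
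\begin{equation}\label{eq:ball}
c^d\min\{1,\rho/\sqrt d\}^d\le\Pr(\|b\|<\rho)\le(C\rho/\sqrt d)^d\qquad(\rho>0).
\end{equation}

Let $\omega:=\E\sup_{z\in T}\ip gz$ for a standard Gaussian vector $g$. Let $R^+$ and $R^-$ be the maximum and the minimum of $\sup_{z\in T}\ip{u}{Gz}$ over unit vectors $u\in\R^d$. The inequalities of Chevet and Gordon~\cite{Gor85} state that
\[
\omega-r\sqrt d\le\E R^-\le\E R^+\le\omega+r\sqrt d .
\]
Both $R^\pm$ are $r$-Lipschitz functions of $G$. By Gaussian concentration, $R^-$ has variance at most $r^2$, and $\E(R^+)^d\le(\omega+Cr\sqrt d)^d$.

If all the hyperplanes separate $w+z$ from $w+z'$, then each $-b_\mu$ lies between $(Gz)_\mu$ and $(Gz')_\mu$. Hence $\|b\|^2\le\|Gz\|^2+\|Gz'\|^2\le2(R^+)^2$, and \eqref{eq:ball} gives
\begin{equation}\label{eq:q}
q(Q)\le\min\big\{1,\;C^d(r+\omega/\sqrt d)^d\big\}.
\end{equation}
If $\omega\le6r\sqrt d$ we are done. Otherwise, by Chebyshev's inequality, with probability at least $3/4$ we have $R^-\ge\omega-r\sqrt d-2r\ge\omega/2$. In that event the convex set $GT$ contains the open ball of radius $\omega/2$ about $0$. So
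\[
p(Q)=\Pr(-b\in GT)\ge c^d\min\{1,\omega/\sqrt d\}^d,
\]
and \eqref{eq:q} yields $q(Q)\le C^dp(Q)$.
\end{proof}

\begin{lemma}\label{lem:pairs}
Let $A\subseteq\{\pm1\}^P$ be the set of cells of $P\ge5n$ independent Gaussian hyperplanes in $\R^n$. Let $N_d$ be the expected number of cells at Hamming distance $d$ from a uniformly chosen cell. There is an absolute constant $C_0\ge e^2$ such that $N_d\le e^{n\psi(d/n)}$, where $\psi(0):=0$ and
\[
\psi(u):=\begin{cases}u\ln(C_0/u)&\text{if }0<u\le1,\\ \ln(C_0u)&\text{if }u\ge1.\end{cases}
\]
\end{lemma}

Note that this bound does not depend on $P$, and that $\psi$ is concave.

\begin{proof}
First let $d\ge n$. If two cells are at distance $d$, then any vertices $v,v'$ of them have $\sep(v,v')\le d$. Each pair of vertices arises from at most $4^n$ pairs of cells. Lemma~\ref{lem:vertex} with $t=n/d$ therefore gives $N_d\le4^ne^n(27d/n)^n$.

Now let $1\le d<n$ and put $m:=P-d\ge4n$. Fix a set $D$ of $d$ hyperplanes. A pair of cells differing exactly on $D$ is determined by the signs of the first cell on $D$, together with the cell $Q$ of the other $m$ hyperplanes that contains both. By Lemma~\ref{lem:cut},
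\begin{equation}\label{eq:delete}
\Gamma(P,n)N_d\le\binom Pd2^d\,\E\sum_Qq(Q)\le\Big(\frac{CP}{d}\Big)^d\,\E\sum_Q\big(\Delta(Q)^d+p(Q)\big).
\end{equation}
A generic subspace of dimension $n-d$ meets exactly $\Gamma(m,n-d)$ of the cells $Q$. Since $\binom{m-1}{i-1}\le\frac{2n}m\binom{m-1}{i}$ for $i\le n$, we get
\[
\sum_Qp(Q)=\Gamma(m,n-d)\le(2n/m)^d\,\Gamma(m,n).
\]

For the other term let $Q$ be uniform among the cells, and put $Z:=m\Delta(Q)/(8\pi)$. No hyperplane strictly separates two vertices of the same cell. So Lemma~\ref{lem:vertex} with $t=1$ gives $\E e^Z\le2^n27^n\le e^{4n}$. Hence $\E(Z-4n)_+^d\le d!\,\E e^{Z-4n}\le d^d$, and Minkowski's inequality gives $\E Z^d\le(5n)^d$. In other words,
\[
\E\sum_Q\Delta(Q)^d\le(40\pi n/m)^d\,\Gamma(m,n).
\]
Substitute both estimates in \eqref{eq:delete}. As $P\le2m$ and $\Gamma(m,n)\le\Gamma(P,n)$, we obtain $N_d\le(Cn/d)^d$.
\end{proof}

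For $A,B\subseteq\{\pm1\}^P$ write $AB$ for the set of coordinatewise products, and call $|B|/2^P$ the \emph{density} of $B$. If $A_j$ is the set of cells of unit $j$, then the machine realises exactly the labellings in $A_1\cdots A_K$. The last lemma shows that five spare units turn a moderately dense set of labellings into all of them.

\begin{lemma}\label{lem:boost}
Let $P=O(n)$, and fix $B\subseteq\{\pm1\}^P$ of density $\beta\ge e^{-n/10}$. Let $A_1,\dots,A_5$ be the sets of cells of five independent arrangements of $P$ Gaussian hyperplanes in $\R^n$. Then $BA_1\cdots A_5=\{\pm1\}^P$ with probability tending to $1$ as $n\to\infty$, uniformly in $B$.
\end{lemma}

\begin{proof}
Write $\sigma_j(w)$ for the sign vector of $w$ in arrangement $j$. Fix $y$. Let $Z$ be the probability, over independent uniform unit vectors $w_1,w_2,w_3$, that $y\,\sigma_1(w_1)\sigma_2(w_2)\sigma_3(w_3)\in B$. Then $\E Z=\beta$, and $Z>0$ implies $y\in BA_1A_2A_3$.

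To bound $\E Z^2$, fix two triples of unit vectors and put $\xi_j:=\ip{w_j}{w_j'}$. Over the random arrangements, the two resulting products are uniform on $\{\pm1\}^P$. Their pairs of coordinates are independent, each with correlation
\[
\rho=\prod_{j=1}^3\frac2\pi\arcsin\xi_j,\qquad\text{where}\quad|\rho|\le\frac13\sum_{j=1}^3|\xi_j|^3 .
\]
By the small-set expansion theorem~\cite[Section~9.5]{OD14}, two such vectors both lie in $B$ with probability at most $\beta^{2/(1+|\rho|)}\le\beta^{2-2|\rho|}$. (The case $\rho<0$ reduces to $|\rho|$ by Fourier expansion.) By convexity of the exponential,
\[
\E Z^2/\beta^2\le\E\exp(n|\xi_1|^3/5).
\]
The variable on the right tends to $1$ in probability, because $\E\xi_1^2=1/n$. It is bounded in $L^2$, because the even moments of $\sqrt n\,\xi_1$ are at most those of a standard Gaussian, so that $\E\exp(2n\xi_1^2/5)\le\sqrt5$. Its mean therefore tends to $1$, and $\Pr(Z=0)\to0$ uniformly in $y$ and $B$. Thus $BA_1A_2A_3$ has density at least $1/2$ with probability tending to $1$.

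The $n$ coordinate vectors of $\R^n$ have independent uniform sign vectors in a fresh arrangement $A$. So if a set $B'$ misses a fraction $\eta$ of the labellings, then $B'A$ misses an expected fraction at most $\eta^n$. After the fourth unit the missing fraction is at most $2^{-n/2}$ with probability tending to $1$. Given this, the expected number of labellings missing after the fifth is at most $2^{P-n^2/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (a). Take $\gamma:=C_0^2$. A subset of a shattered set is shattered, so we may assume that $\alpha=\alpha_K-\gamma/\ln K$. Set
\[
k:=K-5,\qquad a:=P/(kn),\qquad\Gamma:=\Gamma(P,n),\qquad B:=A_1\cdots A_k .
\]
Here $K$ is large and fixed, $n$ is large in terms of $K$, and the exponent in $n^{O(1)}$ may depend on $K$. We will show that
\begin{equation}\label{eq:goal}
\E\big[2^P/|B|\big]\le n^{O(1)}e^{n/20}.
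\end{equation}
By Markov's inequality $B$ then has density at least $e^{-n/10}$ with probability tending to $1$, and Lemma~\ref{lem:boost} gives (a).

Choose $\sigma_j,\sigma_j'\in A_j$ independently and uniformly. By Cauchy--Schwarz, $1/|B|$ is at most the conditional probability, given the patterns, that $\sigma_1\cdots\sigma_k=\sigma_1'\cdots\sigma_k'$. Let $D_j$ be the set where $\sigma_j$ and $\sigma_j'$ differ, or its complement if that is smaller. If the two products agree, then the symmetric difference of $D_1,\dots,D_k$ is $\emptyset$ or $[P]$.

After averaging over the patterns the $D_j$ are independent, and each is uniform given its size. Since $A_j=-A_j$, we have $\Pr(|D_j|=d)\le2N_d/\Gamma$. For $\mathbf d=(d_1,\dots,d_k)$ with all $d_j\le P/2$, let $\chi(\mathbf d)$ be the probability that independent uniform sets of these sizes have symmetric difference $\emptyset$ or $[P]$. Then
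\[
\E\big[2^P/|B|\big]\le2^k\sum_{\mathbf d}T(\mathbf d),\qquad T(\mathbf d):=2^P\chi(\mathbf d)\prod_{j=1}^k\frac{N_{d_j}}{\Gamma}.
\]
There are $n^{O(1)}$ terms, so it suffices to bound each one. Put $s:=\sum_jd_j/P$ and $u:=as=\sum_jd_j/(kn)$. Lemma~\ref{lem:pairs} and the concavity of $\psi$ give
\begin{equation}\label{eq:jensen}
\prod_jN_{d_j}\le e^{kn\psi(u)}.
\end{equation}

We need two estimates for $\chi$. For the first, put each $\mu$ into $D_j$ independently with probability $d_j/P$. Then $|D_j|=d_j$ with probability at least $1/(P+1)$. Each $\mu$ lies in an even number of the sets with probability $\frac12(1+\prod_j(1-2d_j/P))$, which is between $\frac12$ and $\frac12(1+e^{-2s})$. Conditioning on the sizes gives
\begin{equation}\label{eq:far}
2^P\chi(\mathbf d)\le2(P+1)^k(1+e^{-2s})^P .
\end{equation}
For the second let $0<s<1$, so that the symmetric difference cannot be $[P]$. Give a tuple of sets the weight $\prod_jz_j^{|D_j|}$, where $z_j:=d_j/(P\sqrt s)$. The tuples that cover every $\mu$ an even number of times have total weight at most $\cosh(\sum_jz_j)^P\le e^{sP/2}$. The tuples with sizes $\mathbf d$ all have the same weight, and their total weight is $\prod_j\binom P{d_j}z_j^{d_j}\ge s^{-sP/2}$. Hence
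\begin{equation}\label{eq:near}
\chi(\mathbf d)\le(es)^{sP/2}=(eu/a)^{knu/2}.
\end{equation}
With $0^0=1$ this also holds for $s=0$. There are now three ranges of $s$.

\emph{Case 1: $s\le e^{-3}$.} By \eqref{eq:jensen} and \eqref{eq:near}, $T(\mathbf d)\le2^P\Gamma^{-k}e^{kn\phi}$, where $\phi:=\psi(u)+\frac u2\ln(eu/a)$. If $u\le1$, then
\[
\phi=\frac u2\ln\frac{eC_0^2}{au}\le\frac{C_0^2}{2a}.
\]
If $1\le u\le\sqrt a$, then $\phi\le u(\ln C_0+\frac12-\frac14\ln a)$. If $u\ge\sqrt a$, then $\phi\le\ln(C_0u)-u$. Both of these are negative for large $K$, so $\phi\le C_0^2/(2a)$ throughout. On the other hand, by \eqref{eq:slack},
\[
\lim_{n\to\infty}\frac1{kn}\ln\frac{\Gamma^k}{2^P}=F(\alpha)-\frac{5\alpha\ln2}{k}=\frac{C_0^2+o(1)}{\alpha_K}.
\]
This exceeds $C_0^2/(2a)$ for large $K$. So $T(\mathbf d)\le1$.

\emph{Case 2: $e^{-3}<s\le\ln k$.} Here $u\ge1$. For large $n$ we have $\Gamma\ge(P/n)^n=(ak)^n$, so \eqref{eq:jensen} gives $\prod_j(N_{d_j}/\Gamma)\le(C_0s/k)^{kn}$. By \eqref{eq:far},
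\[
T(\mathbf d)\le n^{O(1)}\Big[\frac{C_0\ln k}{k}\,\big(1+e^{-2e^{-3}}\big)^a\Big]^{kn}.
\]
Since $a=(1+o(1))\log_2k$ and $1+e^{-2e^{-3}}<2$, the bracket is less than $1$ for large $K$.

\emph{Case 3: $s>\ln k$.} The trivial bound $N_d\le\Gamma$ and \eqref{eq:far} give $T(\mathbf d)\le n^{O(1)}e^{P/k^2}$. For large $K$ we have $P/k^2=an/k\le n/20$.

This proves \eqref{eq:goal}, and with it (a).

\medskip
For (b), we claim that on any $P$ patterns the number of labellings realised is at most twice the number of tuples $(S_1,\dots,S_K)$ of \emph{pairwise disjoint} subsets of $[P]$ with all $|S_j|<n$.

Realisation is an open condition, and negating one $w_j$ negates every label. So if $y$ is realised, then $y$ or $-y$ is realised with $w_j=(u_j,1)$ for all $j$, where $u_j\in\R^{n-1}$. This accounts for the factor two. Write $\ell_{j\mu}(u):=\ip{(u,1)}{x_{j\mu}}$. A sufficiently small perturbation of the $x_{j\mu}$ loses no labelling, so we may assume that they are generic. Then no $n$ of the hyperplanes $\{\ell_{j\mu}=0\}$ of unit $j$ have a common point. Moreover, for $|S|<n$ the flat $\{u:\ell_{j\mu}(u)=0\text{ for all }\mu\in S\}$ is nonempty, and its point $u_j(S)$ of least norm lies on no other hyperplane of unit $j$.

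Given $y$ realised in this form, let $(u_1,\dots,u_K)$ minimise $\sum_j\|u_j\|^2$ over the nonempty closed set defined by
\[
y_\mu\prod_j\ell_{j\mu}(u_j)\ge0\qquad(\mu\in[P]).
\]
Let $S_j:=\{\mu:\ell_{j\mu}(u_j)=0\}$. Small moves of $u_j$ within the flat of $S_j$ preserve every constraint, so $u_j=u_j(S_j)$. The tuple $(S_1,\dots,S_K)$ therefore determines $y_\mu$ for every $\mu$ outside $\bigcup_jS_j$.

Now let $\mu\in S_j$, and move $u_j$ slightly towards $u_j(S_j\setminus\{\mu\})$. This strictly decreases its norm and preserves every constraint except possibly the $\mu$th. By minimality the $\mu$th constraint must fail, that is,
\[
y_\mu\,\ell_{j\mu}\big(u_j(S_j\setminus\{\mu\})\big)\prod_{i\ne j}\ell_{i\mu}(u_i)<0 .
\]
So $\mu$ lies in no other $S_i$, and the tuple determines $y_\mu$ here too. This proves the claim.

Weighting each disjoint tuple by $t^{\sum_j|S_j|}$ shows that, for $0<t\le1$, at most $2(1+Kt)^Pt^{-Kn}$ labellings are realised. Take $\alpha=\alpha_K-1/(3\ln K)$ and $t=1/(K(\alpha-1))$. The fraction realised is then at most $e^{KnE+O(1)}$, where
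\[
E=\alpha\ln\frac{\alpha}{\alpha-1}+\ln\big(K(\alpha-1)\big)-\alpha\ln2=F(\alpha)-\frac1{2\alpha}+O(\alpha^{-2}).
\]
By \eqref{eq:slack}, $E=(\frac13-\frac12+o(1))/\alpha_K$, which is negative for large $K$. Adding patterns cannot increase the fraction realised, so (b) holds for all larger $\alpha$ as well.
\end{proof}

\section{Discussion}
Theorem~\ref{thm:main} shows that the argument of~\cite{HRT15} becomes sharp, with a vanishing additive error in the constant, when pairs are replaced by long tuples. For $\cH\subseteq\{\pm1\}^X$ let $\cH^{(K)}$ consist of the maps $(x_1,\dots,x_K)\mapsto h(x_1)\cdots h(x_K)$ with $h\in\cH$. Thus $\cH^{(2)}$ is the similarity hypothesis space. Write $\vc$ for the VC-dimension.

\begin{example}
Every $\cH$ satisfies $\vc(\cH^{(K)})\le\alpha_K\vc(\cH)$. If $K\ge K_0$, $n$ is large and $\cH$ is the space of homogeneous halfspaces in $\R^{Kn}$, then
\[
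\vc(\cH^{(K)})\ge\big\lfloor(\alpha_K-\gamma/\ln K)\vc(\cH)\big\rfloor .
\]
\end{example}

\begin{proof}
The upper bound follows~\cite{HRT15}. Let $d:=\vc(\cH)$, and suppose that $M$ tuples are shattered. We may assume that $KM>2d$. The tuples involve at most $KM$ points, so Sauer's lemma gives $2^M\le\sum_{i\le d}\binom{KM}{i}\le e^{KM\,H(d/(KM))}$. Hence $M\le\alpha_Kd$.

For the lower bound, $\vc(\cH)=Kn$. Place the $j$th member of each tuple in the $j$th block of $n$ coordinates. On such tuples $\cH^{(K)}$ is the tree parity machine, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

In the \emph{fully connected} parity machine every unit sees the same Gaussian input, $x_{1\mu}=\dots=x_{K\mu}=x_\mu\in\R^n$. There are still $Kn$ weights, and we define the capacity $\alpha_c^{\rm full}(K)$ as before. The units are no longer independent, but we can still prove the leading term predicted in~\cite{XKO98}.

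\begin{theorem}\label{thm:full}
For all sufficiently large $K$,
\[
\log_2K-16\log_2\ln K\le\alpha_c^{\rm full}(K)\le\alpha_K-\frac1{3\ln K}.
\]
\end{theorem}

\begin{proof}
The upper bound is a case of Theorem~\ref{thm:main}(b). For the lower bound let $\alpha:=\log_2K-16\log_2\ln K$. Set aside $m:=\lceil C_1K/\ln K\rceil$ pairs of units, where the absolute constant $C_1$ is chosen below. Put
\[
k:=K-2m,\qquad L:=\ln k,\qquad\delta:=L^{14}/k,\qquad\tau:=L^9/k .
\]
Let $W,W'$ be $n\times k$ matrices with orthonormal columns. For a standard Gaussian $x$ put $X:=W^\top x$ and $X':=W'^\top x$. Let $f(X):=\prod_i\sign X_i$ and $\rho(W,W'):=\E f(X)f(X')$. Let $\Sigma:=I-W^\top W'W'^\top W$, which is the conditional covariance of $X$ given $X'$.

\emph{Claim: if at least $k/L$ eigenvalues of $\Sigma$ are at least $\delta^2$, then $|\rho(W,W')|\le3L^{-4}$.}

Let $\Pi$ be the projection onto the corresponding eigenvectors. Since $\Sigma\succeq\delta^2\Pi$, we may write $X=Y+Y'$, where $Y\sim N(0,\delta^2\Pi)$ is independent of $(Y',X')$. The trace of $\Pi$ is at least $k/L$, so $J:=\{i:\Pi_{ii}\ge1/(2L)\}$ has at least $k/(2L)$ elements. The number $N$ of $i\in J$ with $|X_i|\le\tau$ is binomial, with mean at least $|J|\tau/2\ge L^8/4$. Hence $\E|N/\E N-1|\le2L^{-4}$, and so
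\begin{equation}\label{eq:local}
|\rho(W,W')|\le2L^{-4}+\frac2\tau\max_{i\in J}\Big|\E\big[f(X)f(X')\mathbf 1_{|X_i|\le\tau}\big]\Big| .
\end{equation}

Fix $i\in J$. Put $z:=\Pi e_i/\Pi_{ii}$, so that $z_i=1$ and $\|z\|_1\le\sqrt{2kL}$. Put $U:=X-Y_iz$. Then $Y_i$ is independent of $(U,X')$, and its standard deviation $\nu$ lies between $\delta/\sqrt{2L}$ and $\delta$. The vector $V:=X-X_iz=U-U_iz$ is a function of $U$. We have $f(X)=\sign X_i\prod_{j\ne i}\sign V_j$ unless $|X_j|\le|X_iz_j|$ for some $j\ne i$. The coordinates of $X$ are independent, so this exception occurs together with $|X_i|\le\tau$ with probability at most $\tau^2\|z\|_1$.

Let $\varphi$ be the density of $Y_i$. The density of $U_i$ is at most $1$, so
\[
\E\Big|\E\big[\sign(X_i)\mathbf 1_{|X_i|\le\tau}\,\big|\,U,X'\big]\Big|
\le\int_0^\tau\!\!\int_\R|\varphi(t-v)-\varphi(-t-v)|\,dv\,dt
\le\tau^2\|\varphi'\|_1\le\frac{\tau^2}{\nu}.
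\]
The last term of \eqref{eq:local} is therefore at most $4\tau\sqrt{2kL}+2\tau\sqrt{2L}/\delta$. This is at most $L^{-4}$ for large $k$, which proves the claim.

Now let $W,W'$ be independent and uniform. Then $\det\Sigma$ has Wilks' distribution, that of a product of independent $\mathrm{Beta}(\frac{n-k-i+1}2,\frac k2)$ variables for $i\in[k]$~\cite[Section~8.4]{And03}. In particular $\E(\det\Sigma)^{-(n-2k)/2}=n^{O(1)}$. When the hypothesis of the claim fails we have $\det\Sigma\le\delta^{2(1-1/L)k}$, and we bound the probability of this by Markov's inequality.

Let $B$ be the set of labellings realised by $k$ units. As before, $1/|B|$ is at most the probability that $W$ and $W'$ produce the same labelling. Thus
\[
\E\big[2^P/|B|\big]\le\E\big(1+\rho(W,W')\big)^P\le e^{3P/L^4}+n^{O(1)}\,2^P\,\delta^{(1-1/L)k(n-2k)} .
\]
We have $P/(kn)\le\alpha+O(1)$, whereas $(1-1/L)\log_2(1/\delta)\ge\log_2K-14\log_2\ln K-O(1)$. So for large $K$ the second term tends to $0$ as $n\to\infty$. With probability tending to $1$, therefore, $B$ has density at least $e^{-8P/L^4}$.

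By the bounded differences inequality, the Hamming distance from a uniform $y$ to such a set has mean at most $2P/L^2$, and is at most $3P/L^2$ with probability tending to $1$. We choose $C_1$ so that $3P/L^2\le m(n-1)$ for large $K$ and $n$.

It remains to correct at most $m(n-1)$ labels. Let $S$ be any set of at most $n-1$ patterns. By general position there is a vector $v$ orthogonal to exactly the patterns in $S$, and a vector $v'$ with $\ip{v'}{x_\mu}=1$ on $S$. For small $\epsilon>0$ the units $v+\epsilon v'$ and $v-\epsilon v'$ disagree exactly on $S$. So each of the $m$ spare pairs flips any chosen set of up to $n-1$ labels, and $y$ is realised.
\end{proof}

Our results concern large $K$. They do not give the exact capacity for any fixed $K\ge2$, and for the fully connected machine they leave a gap of order $\log\log K$. We conjecture that $(\alpha_K-\alpha_c(K))\ln K$ converges, and that $\alpha_c^{\rm full}(K)$ is also $\alpha_K-\Theta(1/\log K)$.

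\end{document}
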